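# Exact Resampling Ranks with Optimal Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A generative model can often be sampled although its likelihood cannot be evaluated. A parameter $\theta$ can then be tested by ranking a statistic of the data among $m$ simulated copies. This test is exact [2], so it yields confidence regions with exact coverage, even if all parameters share the same seeds [3]. The price is simulation noise, since the rank only approximates the null distribution function of the statistic.

The main theorem of Novák [1, Theorem IV.14] states that this error tends to zero under a finite pseudo-dimension condition. It gives no rate, and its supremum over $\theta$ stands outside the probability. Our first goal is a bound that holds for all parameters and all data at once.

Known results force a choice between exactness and accuracy. With i.i.d. seeds the rank is exact, and VC theory [4][5] gives the simultaneous rate $m^{-1/2}$. By the central limit theorem, this rank cannot converge faster. Well-chosen deterministic points are more accurate [6], but the rank among them is not exact. Without exchangeability, the closest guarantees known to us are inequalities: conservative p-values [7], a coverage loss of at most $1/m$ for stratified samples [8], and validity up to a factor of two [9]. Our second goal is to obtain exactness and accuracy together.

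We construct a rank from $O(m)$ seeds that is **exactly uniform under the null hypothesis for every black box**. If the simulated reference variables have pseudo-dimension at most $d$, with $d\ge2$, then for suitably stratified seeds its error is

$$O\left(m^{-\frac12-\frac1{2d}}\sqrt{\log m}\right)$$

simultaneously over all parameters and all data (Theorem IV.2). For $d=1$ the error is $O(m^{-1}\log m)$. No ranking rule achieves a better exponent. The proof only uses a weaker growth condition, under which the logarithm is also optimal for $d\ge2$ (Theorem V.3). With strata that do not depend on the model at all, the error is still $o(m^{-1/2})$ (Proposition IV.3).

## II. Shattering and Stratification

### A. Growth Conditions

Let $\mathcal Q$ be a standard Borel space of seeds with distribution $Q$, and let $\mathcal E$ be a class of subsets of $\mathcal Q$. All classes are parametrised in a jointly Borel way by standard Borel spaces, so our suprema are universally measurable. Throughout, $m\ge2$, and $c,C$ denote positive constants that may change from line to line.

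**Definition II.1.** *The dual shatter function $\Pi(k)$ is the maximum, over $E_1,\dots,E_k\in\mathcal E$, of the number of distinct vectors $(\mathbb I_{E_1}(u),\dots,\mathbb I_{E_k}(u))$, $u\in\mathcal Q$. For an integer $d\ge1$, the class has growth $(K,d)$ if $\Pi(k)\le Kk^d$ for all $k\ge1$.*

If $\mathcal E$ shatters $2^k$ seeds, then $\Pi(k)=2^k$ [4]. Hence growth $(K,d)$ bounds $\mathrm{VC}(\mathcal E)$ in terms of $K$ and $d$.

**Theorem II.2** (Packing)**.** *[10], [11, Section 5.3] Suppose that a class of sets has at most $Kk^d$ traces on any $k$ points, for every $k\ge1$. Let $\lambda$ be a probability measure and $0<t\le1$. A subfamily whose pairwise symmetric differences have measure greater than $t$ has at most $(C/t)^d$ members, where $C=C(K,d)$.*

### B. Strata with Small Variance

**Definition II.3.** *A stratification consists of probability measures $Q_1,\dots,Q_m$ with average $Q$. Their supports may overlap. Its variance is*

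$$\sigma^2=\sup_{E\in\mathcal E}\sum_{k=1}^m v_k(E),\qquad v_k(E)=Q_k(E)(1-Q_k(E)).\tag{II.1}$$

Strata are often taken from a partition in which every set crosses few cells [12], but such partitions need not exist for general VC classes [13]. Small variance can always be achieved. The proof adapts the reweighting method of Chazelle and Welzl [14].

**Proposition II.4.** *Under growth $(K,d)$ there is a stratification with $\sigma^2\le Cm^{1-1/d}$ if $d\ge2$, and $\sigma^2\le C\log m$ if $d=1$. Here $C=C(K,d)$.*

*Proof.* By Sauer's lemma and Theorem II.2, there is a subclass $\mathcal E_0$ with $\log|\mathcal E_0|\le C\log m$ such that each $E\in\mathcal E$ has some $E_0\in\mathcal E_0$ with $Q(E\triangle E_0)\le1/m$. For any stratification,

$$\sum_k|v_k(E)-v_k(E_0)|\le mQ(E\triangle E_0)\le1,$$

so it suffices to treat $\mathcal E_0$.

We choose $Q_m,Q_{m-1},\dots,Q_1$ in turn, keeping $\mu_k=mQ-\sum_{l>k}Q_l$ a nonnegative measure of mass $k$. At step $k$, give $E\in\mathcal E_0$ the weight $2^{\sum_{l>k}v_l(E)}$, and let $\lambda$ be the normalized weights. Define a pseudometric on seeds by

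$$\varrho(u,u')=\lambda\{E:\mathbb I_E(u)\ne\mathbb I_E(u')\}.$$

Theorem II.2, applied to the sets $\{E\in\mathcal E_0:u\in E\}$, shows that at most $k$ balls of radius $t_k=Ck^{-1/d}$ cover $\mathcal Q$. One of them has $\mu_k$-mass at least one. Let $Q_k$ be the normalized restriction of $\mu_k$ to that ball. Then $Q_k\le\mu_k$, and

$$\sum_E\lambda(E)v_k(E)=\frac12\iint\varrho\,dQ_k\,dQ_k\le t_k.$$

Since $2^x\le1+x$ on $[0,1]$, the total weight grows by a factor of at most $1+t_k$. At the end, $2^{\sum_kv_k(E)}\le|\mathcal E_0|\exp(\sum_kt_k)$ for every $E\in\mathcal E_0$. Taking logarithms proves the claim. □

We also need a deviation bound for seeds that are not identically distributed. It follows from classical symmetrization [15].

**Lemma II.5.** *Let $U_1,\dots,U_n$ be independent, $n\le m$, and consider a class with at most $M$ traces on any $4m$ points. Let $\nu(E)=\sum_k\mathbb I_E(U_k)$ have mean $\mu(E)$ and variance $\sigma^2(E)$. For $L\ge1$, with probability at least $1-16Me^{-L}$, every $E$ in the class satisfies*

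$$\left|\sqrt{\nu(E)}-\sqrt{\mu(E)}\right|\le3\sqrt L,\qquad|\nu(E)-\mu(E)|\le4\sigma(E)\sqrt L+5L.\tag{II.2}$$

*Proof.* Take an independent copy $U'$ with counts $\nu'$. Let $s(E)$ count the indices for which exactly one of $U_k,U'_k$ lies in $E$. Given the unordered pairs, $\nu-\nu'$ is a sum of $s$ independent signs. By Hoeffding's inequality,

$$|\nu-\nu'|\le\sqrt{2Ls}\quad\text{for all }E,\tag{II.3}$$

except with probability $2Me^{-L}$. As $s\le\nu+\nu'$, this implies $|\sqrt\nu-\sqrt{\nu'}|\le\sqrt{2L}$.

For fixed $E$, Chebyshev's inequality gives $|\nu'-\mu|\le\sqrt2\sigma\le\sqrt{2\mu}$ with probability at least $1/2$. In that case $|\sqrt{\nu'}-\sqrt\mu|\le\sqrt2$. Conditioning on $U$ and choosing a violating set shows that the first inequality of (II.2) fails with probability at most $4Me^{-L}$.

This argument used traces on only $2m$ points. It therefore applies to the pairs $(U_k,U_k')$ and the counts $s(E)$, whose means are $2\sigma^2(E)$. Thus $\sqrt s\le\sqrt2\sigma+3\sqrt L$ for all $E$, except with probability $4Me^{-L}$.

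Together with (II.3), this gives $|\nu-\nu'|\le2\sigma\sqrt L+5L$ for all $E$, except with probability $6Me^{-L}$. The same conditioning bounds the failure probability of the second inequality by $12Me^{-L}$. □

## III. The Estimation Framework

### A. Resampling and Ranking

As in [1], a black box $G$ generates samples from $\mathbb P_\theta$, and a possibly randomized function $T$ turns them into reference variables. We collect all the randomness of one simulation in a seed $u=(u',\xi)\sim Q$ and write

$$Z_\theta(u)=T(G(\theta,u'),\theta,\xi),\qquad F_\theta(z)=Q(Z_\theta<z).$$

We call $Z$ a *model*. The observed reference variable $Z^{(0)}_\theta=T(S^{(0)},\theta,\xi_0)$ is independent of the simulations. Under $H_0:\mathbb P_\theta=\mathbb P_{\theta^*}$ it has the law of $Z_\theta(u)$. From now on,

$$\mathcal G=\{\theta\mapsto Z_\theta(u):u\in\mathcal Q\},\qquad\mathcal E=\{\{Z_\theta\le z\}:\theta\in\Theta,\ z\in\mathbb R\}.$$

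The pseudo-dimension $\mathrm{Pdim}(\mathcal G)$ is the VC dimension of the subgraphs of the functions in $\mathcal G$. By Sauer's lemma, $\mathrm{Pdim}(\mathcal G)\le d$ implies growth $(2,d)$.

**Definition III.1.** *A random function $\mathcal R_\theta(z)$ is an exact rank if $\mathcal R_\theta(Z^{(0)}_\theta)$ is uniform on $[0,1]$ under $H_0$. Its error is*

$$\mathrm{Err}(\mathcal R)=\sup_{\theta\in\Theta}\sup_{z\in\mathbb R}\operatorname{dist}\big(\mathcal R_\theta(z),[F_\theta(z),F_\theta(z+)]\big).\tag{III.1}$$

The interval is a single point except at atoms, where an exact rank must randomize. The supremum over $z$ covers all original samples and all seeds $\xi_0$.

*Remark.* The condition in [1] concerns the observed reference variable, while ours concerns the simulated ones. The conclusion of [1, Theorem IV.14] needs no condition, as it follows by summing the Dvoretzky–Kiefer–Wolfowitz bound [16] over $m\ge l$ for each $\theta$.

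Simultaneous convergence does need a condition on the simulator. Let $\Theta=\mathbb N$, let $G(\theta,u)$ be the $\theta$-th binary digit of a uniform $u$, and let $T(x,\theta,\xi)=x$. The observed reference variable is constant in $\theta$. Yet for finitely many i.i.d. seeds, almost surely some $\theta$ makes all simulated values equal to one, although $F_\theta(1)=1/2$.

### B. Calibrated Rank

Fix any stratification. Independently draw two seeds from each $Q_k$ and $m-1$ seeds from $Q$. Attach an independent uniform tag to every seed and to the observation, and break ties between values by their tags. Comparisons and intervals refer to this lexicographic order. All seeds and auxiliary variables are shared by all $\theta$ and $z$.

At a given $(\theta,z)$, let $A_k,B_k$ be the two values of $Z_\theta$ from stratum $k$. Let $Y_1,\dots,Y_{m-1}$ be the values from the remaining seeds, and put $Y_0=z$. We call $Y_0,\dots,Y_{m-1}$ the *pool*. Define

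$$W=\#\{k:A_k<Y_0\},\qquad\rho=1+\#\{i:Y_i<Y_0\}.$$

The count $W$ is accurate, while $\rho$ has a known null distribution. We will transform $\rho$ so that it follows $W$ and stays exact.

For an integer $1\le w\le m$, let $J=\lfloor m/w\rfloor$, $r_j=jw$ for $0\le j<J$, and $r_J=m$. All gaps $r_j-r_{j-1}$ lie in $[w,2w]$. For $0<j<J$, let $k(j)$ be the stratum of the order statistic $A_{(r_j)}$, and set

$$N_j=\#\{i\ge0:Y_i<A_{(r_j)}\},\qquad b_j=\mathbb I_{\{B_{k(j)}<A_{(r_j)}\}},\qquad X_j=N_j+b_j.\tag{III.2}$$

Put $X_0=N_0=0$ and $X_J=N_J=m$.

The next proof uses the within-stratum swap behind [8, Theorem 4.1]. The bit $b_j$ turns the resulting inequality into an identity.

**Lemma III.2.** *Under $H_0$, $\mathbb EX_j=r_j$.*

*Proof.* Let $0<j<J$. The pool is independent of $A$, and $mQ=\sum_kQ_k$. Hence $\mathbb EN_j=\sum_k\mathbb P(B_k<A_{(r_j)})$. The $k$-th event is

$$\#\{l\ne k:A_l<B_k\}+\mathbb I_{\{A_k<B_k\}}\le r_j-1.$$

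Swapping $A_k$ and $B_k$ preserves its probability. It turns the event into $\pi_k+\mathbb I_{\{B_k<A_k\}}\le r_j$, where $\pi_k$ is the position of $A_k$ in the ordering of $A$. Exactly $r_j-b_j$ indices satisfy this condition. □

**Definition III.3.** *A calibration is a random sequence $0=h_0<h_1<\dots<h_J=m$ with $\mathbb Eh_j=r_j$ under $H_0$. It must be a function of the unordered pool and of variables independent of the pool. Let $H$ interpolate the points $(r_j,h_j)$ linearly, and let $V$ be an independent uniform variable on $(0,1)$. The calibrated rank is*

$$\mathcal R_\theta(z)=\frac1mH^{-1}(\rho-V).\tag{III.3}$$

**Proposition III.4.** *Every calibrated rank is exact.*

*Proof.* Under $H_0$ the pool is i.i.d., so $\rho$ is uniform on $\{1,\dots,m\}$ and independent of $H$. Thus $\rho-V$ is uniform on $[0,m]$ and independent of $H$. By linearity $\mathbb EH(x)=x$ for every $x$. For $\alpha\in[0,1]$ we obtain

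$$\mathbb P\big(\mathcal R_\theta(Z_\theta^{(0)})\le\alpha\big)=\mathbb EH(m\alpha)/m=\alpha.\qquad\square$$

### C. Two Calibrations

The $X_j$ have the required means, but they need not increase. The first remedy is to shrink them. Take

$$w=\lceil m^{1/4}\rceil,\qquad h_j=\left(1-\frac1w\right)X_j+\frac{r_j}{w}.\tag{III.4}$$

Since $X_j-X_{j-1}\ge-1$, we have $h_j-h_{j-1}\ge1/w$, so this is a calibration. We call the result the *shrunk rank* $\bar{\mathcal R}^{(m)}$. It uses $3m-1$ seeds and is computed by sorting.

The second remedy distorts less. Let $64\log m\le w\le m/4$, which forces $m>1900$. Let $\Gamma$ be the event that some interval contains at least $w-1$ of the $A_k$ and at most one pool member. Outside $\Gamma$,

$$N_j-N_{j-1}\ge2,\qquad X_j-X_{j-1}\ge1\qquad(1\le j\le J).\tag{III.5}$$

On $\Gamma$ we replace $X_j$ by $r_j$, which amounts to subtracting $\Delta_j=(X_j-r_j)\mathbb I_\Gamma$. To restore the mean without destroying monotonicity, we need an unbiased estimate of $\mathbb E\Delta_j$ that is small for every outcome.

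**Lemma III.5.** *From at most $8m$ fresh seeds one can compute $e_1,\dots,e_{J-1}$ such that $|e_j|\le1/4$ always, and $\mathbb Ee_j=\mathbb E\Delta_j$ under $H_0$.*

*Proof.* Under $H_0$, the pool can be generated by drawing $m$ uniform stratum labels and sampling from those strata. Let $n_k$ be the multiplicity of label $k$, and put $a_k=\max(n_k,1)$.

The vector $a$ determines the number $s$ of labels that occur exactly once. Given $a$, these labels form a uniform $s$-subset of $\{k:a_k=1\}$. Call $a$ *regular* if $s\ge m/4$. We have $\mathbb Es\ge m/e$, and changing one label changes $s$ by at most two. By the bounded differences inequality, $\gamma=\mathbb P(a\text{ is irregular})\le e^{-m/150}$. The number $\gamma$ depends only on $m$.

Given $a$, simulate an array with $a_k+1$ values from each stratum $k$, and a fresh vector $B$. The array has at most $3m$ entries. An *allocation* consists of two independent steps:

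1. Choose one entry of each stratum uniformly to be $A_k$.
2. Choose the uniform $s$-subset above, which determines all the $n_k$.

The remaining entries of the strata with $n_k\ge1$ form the pool. This reproduces the null law of $A$, $B$ and the unordered pool given $a$. Let $\bar\Delta_j(a)$ be the average of $\Delta_j$ over all allocations of the array.

Run this experiment once with $a'$ conditioned to be regular and once with $a''$ conditioned to be irregular. Then

$$e_j=(1-\gamma)\bar\Delta_j(a')+\gamma\bar\Delta_j(a'')$$

has the required mean.

To bound $e_j$, fix a regular $a$, an array and an interval $I$. The following probabilities refer only to the allocation. Let $p_k$ be the fraction of the entries of stratum $k$ that lie in $I$, and put $\mu=\sum_kp_k$. By Markov's inequality, $I$ contains at least $w-1$ of the $A_k$ with probability at most

$$2^{1-w}\prod_k(1+p_k)\le2^{1-w}e^\mu.$$

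Next, choose $A'_k$ uniformly among the entries of stratum $k$ other than $A_k$, and put $\chi_k=\mathbb I_{\{n_k\ge1\}}$. The pool count $\nu$ of $I$ is at least $\sum_k\chi_k\mathbb I_I(A_k')$. The indicators $\mathbb I_I(A'_k)$ have means $p_k$ and are independent of each other and of $\chi$. Sampling without replacement is negatively associated [17], and $\mathbb E\chi_k\ge1/4$. Therefore

$$\mathbb P(\nu\le1)\le2\,\mathbb E2^{-\nu}\le2\,\mathbb E\prod_k\left(1-\frac{\chi_kp_k}2\right)\le2\prod_k\left(1-\frac{p_k}8\right)\le2e^{-\mu/8}.$$

Use the first bound if $\mu<w/2$ and the second otherwise. In both cases $I$ witnesses $\Gamma$ with probability at most $2e^{-w/16}$. Intervals have at most $9m^2$ traces on the array, and $|\Delta_j|\le m$. Hence

$$|e_j|\le18m^3e^{-w/16}+m\gamma\le18/m+me^{-m/150}\le1/4.\qquad\square$$

By (III.5) and the lemma, $h_j=X_j-\Delta_j+e_j$ for $0<j<J$ defines a calibration. We call the result the *corrected rank* $\hat{\mathcal R}^{(m)}$. It uses at most $11m$ seeds. If a width $w>m/4$ is prescribed, we take $J=1$ instead, so that $H$ is the identity.

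## IV. Asymptotic Behavior

### A. The Cost of Calibration

We first show that, for any stratification, both exact ranks stay close to the stratified count.

**Proposition IV.1.** *Let $\mathrm{VC}(\mathcal E)\le D$, $0<\delta<1$ and*

$$L=(4D+2)\log(4m+1)+\log(32/\delta).$$

*Use $w=\lceil70L\rceil$ in the corrected rank. There is an absolute constant $C$ such that, with probability at least $1-\delta$,*

$$\mathrm{Err}(W/m)\le\frac{4\sigma\sqrt L+5L}m,\tag{IV.1}$$

$$\sup_{\theta,z}|m\hat{\mathcal R}^{(m)}-W|\le CL,\qquad\sup_{\theta,z}|m\bar{\mathcal R}^{(m)}-W|\le C\big(m^{1/4}\sqrt L+L\big).\tag{IV.2}$$

*Proof.* On finitely many tagged seeds $(u,\tau)$, the preimage of a lexicographic lower half-line has the form $E_1\cup(E_2\cap\{\tau\le t\})$ with $E_1,E_2\in\mathcal E$. An interval is a difference of two such half-lines. By Sauer's lemma, the preimages of all intervals, over all $\theta$, have at most $(4m+1)^{4D+2}$ traces on $4m$ points.

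Apply Lemma II.5 to the seeds of $A$ and to those of $Y_1,\dots,Y_{m-1}$, and denote the counts by $\nu_A$ and $\nu_Y$. Both conclusions hold with probability at least $1-\delta$. We work on this event.

The second inequality of (II.2) controls the number of $A_k$ with untagged value at most $z$. By a monotone limit it also controls the number with value less than $z$. Since $W$ lies between these numbers, (IV.1) follows. The first inequality of (II.2) and $\sqrt m-\sqrt{m-1}\le1$ give

$$\left|\sqrt{\nu_A(I)}-\sqrt{\nu_Y(I)}\right|\le7\sqrt L\quad\text{for every }\theta\text{ and every interval }I.\tag{IV.3}$$

Now fix any $(\theta,z)$.

*The corrected rank.* We show that $|m\hat{\mathcal R}^{(m)}-W|\le4w$, which is trivial if $w>m/4$. If $\nu_A(I)\ge w-1\ge69L$, then (IV.3) gives $\nu_Y(I)>1$. Hence $\Gamma$ does not occur, (III.5) holds, and $|h_i-X_i|\le1/4$ for all $i$.

Let $j<J$ be the largest index with $r_j\le W$.

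- If $j+2\le J$, then $Y_0<A_{(r_{j+1})}$. Thus $X_{j+1}\ge\rho$ and $h_{j+2}>\rho$, so $m\hat{\mathcal R}^{(m)}\le r_{j+2}\le W+4w$. Otherwise $m\le W+2w$, and the upper bound is immediate.
- If $j\ge2$, then $N_j\le\rho-1$. Thus $N_{j-1}\le\rho-3$ and $h_{j-1}<\rho-1$, so $m\hat{\mathcal R}^{(m)}\ge r_{j-1}\ge W-4w$. Otherwise $W\le4w$, and the lower bound is immediate.

*The shrunk rank.* Now $w=\lceil m^{1/4}\rceil$. From (IV.3),

$$|\nu_A-\nu_Y|\le14\sqrt{mL},\qquad\nu_Y\ge\nu_A/2-49L.$$

The first bound, applied to the half-line below $A_{(r_j)}$, gives $|X_j-r_j|\le15\sqrt{mL}$. Hence $|h_j-X_j|\le\Lambda:=15\sqrt{mL}/w$. Put $\ell=2\Lambda+98L+2$ and let $0<j<J$.

- If $r_j\ge W+\ell$, the interval $(Y_0,A_{(r_j)})$ has $\nu_A\ge\ell-1$, so $\nu_Y\ge\Lambda$. Thus $N_j\ge\rho+\Lambda$ and $h_j\ge\rho$.
- If $r_j\le W-\ell$, the interval $(A_{(r_j)},Y_0)$ has $\nu_A\ge\ell$, so $\nu_Y\ge\Lambda+1$. Thus $N_j\le\rho-2-\Lambda$ and $h_j\le\rho-1$.

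The gaps between the $r_j$ are at most $2w$, so $|m\bar{\mathcal R}^{(m)}-W|\le\ell+2w$. □

### B. Uniform Convergence

We can now state the main result. Write

$$\varepsilon_d(m)=\begin{cases}m^{-1}\log m&\text{if }d=1,\\ m^{-\frac12-\frac1{2d}}\sqrt{\log m}&\text{if }d\ge2.\end{cases}$$

Whenever $\mathrm{VC}(\mathcal E)$ is bounded, we use the width of Proposition IV.1 with $\delta=m^{-2}$.

**Theorem IV.2.** *The shrunk and corrected ranks have the following properties.*

*I.) For every model, every stratification, every $m\ge2$ and every $\alpha\in[0,1]$, the region $\{\theta:\mathcal R_\theta(Z_\theta^{(0)})\le1-\alpha\}$ contains $\theta^*$ with probability exactly $1-\alpha$.*

*II.) Suppose that the model has growth $(K,d)$, which holds with $K=2$ if $\mathrm{Pdim}(\mathcal G)\le d$. Then there are stratifications, depending on neither $\theta$ nor the data, and a constant $C=C(K,d)$ such that for all $l\ge2$,*

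$$\mathbb P\left(\sup_{m\ge l}\ \sup_{\theta\in\Theta}\ \sup_{z\in\mathbb R}\frac{\operatorname{dist}\big(\hat{\mathcal R}^{(m)}_\theta(z),[F_\theta(z),F_\theta(z+)]\big)}{\varepsilon_d(m)}>C\right)\le\frac1{l-1}.\tag{IV.4}$$

*For $d\ge2$ the same bound holds for the shrunk rank.*

*Proof.* Part I is Proposition III.4. For Part II, take the strata of Proposition II.4, and a bound $D$ depending only on $K$ and $d$. Then $L\le C\log m$, so $(\sigma\sqrt L+L)/m\le C\varepsilon_d(m)$. For $d\ge2$ we also have $m^{-3/4}\sqrt L\le C\varepsilon_d(m)$. Apply Proposition IV.1 and sum the failure probabilities $m^{-2}$ over $m\ge l$. □

*Remark.* Suppose that all $F_\theta$ are continuous and that the error is at most $\varepsilon$. Then the region of Part I lies between the two ideal regions $\{\theta:F_\theta(Z^{(0)}_\theta)\le1-\alpha\pm\varepsilon\}$, for all levels and all data. Up to logarithms, this takes $\varepsilon^{-2d/(d+1)}$ seeds, compared with $\varepsilon^{-2}$ for the i.i.d. rank.

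### C. Explicit Strata

The strata of Proposition II.4 depend on the model. We next give two choices that do not. In the first, the seed is uniform on $[0,1]$, which loses no generality.

**Proposition IV.3.** *Let $Q_k$ be uniform on $((k-1)/m,k/m]$. If $\mathrm{Pdim}(\mathcal G)<\infty$, then both exact ranks satisfy $\sqrt m\,\mathrm{Err}\to0$ in probability.*

*Proof.* Let $u_k\sim Q_k$ be the seeds of $A$, and put $\mathbb G_mf=m^{-1/2}\sum_k(f(u_k)-Q_kf)$. By (IV.2), it suffices to show that $\sup_{E\in\mathcal E}|\mathbb G_m\mathbb I_E|\to0$ in probability.

For fixed $E$, the variance of $\mathbb G_m\mathbb I_E$ is the squared $L^2$ distance between $\mathbb I_E$ and its stratum averages. This tends to zero, by approximation with continuous functions. Since $\mathcal E$ is totally bounded, it remains to prove

$$\lim_{\eta\downarrow0}\limsup_m\mathbb E\sup_{f\in\mathcal F_\eta}|\mathbb G_mf|=0,\qquad\mathcal F_\eta=\{\mathbb I_E-\mathbb I_{E'}:Q(E\triangle E')\le\eta\}.$$

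By symmetrization, the expectation is at most $2m^{-1/2}\mathbb E\sup_f|\sum_k\epsilon_kf(u_k)|$, with independent signs $\epsilon_k$.

Generate an i.i.d. sample of size $m$ through uniform stratum labels. In its signed sum, keep only the first occurrence of each label. By Jensen's inequality, this does not increase the expected supremum. Each label is present with the same probability, which is at least $1-1/e$. Jensen's inequality over the labels then bounds the stratified expected supremum by $(1-1/e)^{-1}$ times the i.i.d. one. For i.i.d. samples, the required limit is the asymptotic equicontinuity of the symmetrized process of a VC class [15, Sections 2.3, 2.5 and 2.6]. □

The second choice is classical jittered sampling [11].

**Proposition IV.4.** *Let $Q$ be uniform on $(0,1)^s$, and let $(\theta,u)\mapsto Z_\theta(u)$ be definable in an o-minimal structure on the real field. For $m=g^s$, take the grid cubes of side $1/g$ as strata. Then Part II of Theorem IV.2 holds along these $m$ with $d=s$ and a constant depending on the model.*

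*Proof.* Definable families have finite VC dimension and satisfy uniform finiteness [18]. Thus there is a $\kappa$ such that every $\mathbb I_E$, $E\in\mathcal E$, has at most $\kappa$ discontinuities on each axis-parallel line.

By the Efron–Stein inequality, $4v_k(E)$ is at most the sum, over the $s$ directions, of the fraction of segments of cube $k$ on which $\mathbb I_E$ is not constant. Along a column of $g$ cubes in one direction, the fractions for that direction sum to at most $\kappa$. Hence $\sigma^2\le s\kappa g^{s-1}/4$, and Proposition IV.1 applies as before. □

*Example.* The real exponential field is o-minimal [19]. The proposition therefore covers MMD reference variables with Gaussian or Laplacian kernels, when the generator is a fixed ReLU or sigmoid architecture fed with uniform noise. The application in [1, Proposition IV.21] requires a finite-dimensional RKHS. Our exponent does not depend on the number of network weights. However, $s$ counts all noise coordinates of one simulation, so the gain is small when $s$ is large.

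## V. Optimality

The lower bounds apply to any way of processing the simulations, whether or not it is exact.

**Definition V.1.** *A ranking rule with $m$ seeds is a measurable function of $\theta$, $z$, the table $(u_i,Z_{\cdot}(u_i))_{i\le m}$, and an auxiliary variable $\omega$ with a fixed law. The rule sees the model only through the table. The seeds may be chosen with full knowledge of the model and of $\omega$.*

Some restriction is necessary, since a rule that knows the model can output $F_\theta(z)$. Our ranks are rules with at most $11m$ seeds. We will use the following consequence of a theorem of Kollár, Rónyai and Szabó.

**Theorem V.2.** *[20, Theorem 3.3] Let $\mathrm N(x)=x^{1+q+\dots+q^{d-1}}$ be the norm from $\mathbb F_{q^d}$ to $\mathbb F_q$. For distinct $a_1,\dots,a_d\in\mathbb F_{q^d}$ and any $b_1,\dots,b_d\in\mathbb F_q$, the system $\mathrm N(u+a_i)=b_i$, $1\le i\le d$, has at most $d!$ solutions.*

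Part I below extends the discrepancy constructions of [21][22] to arbitrary rules. Part II combines a version of Alexander's halfspace bound [23] with a counting argument of the kind used in [24].

**Theorem V.3.** *Fix an integer $d\ge1$ and let $m$ be large. In each case below there is a finite family of models with the following property. For every ranking rule with $m$ seeds there is a model in the family for which, with probability at least $1/2$ over $\omega$, the stated bound holds for every choice of seeds. Here $c=c(d)>0$.*

*I.) For $d\ge2$, the models have growth $(3,d)$, and $\mathrm{Err}\ge c\,m^{-\frac12-\frac1{2d}}\sqrt{\log m}$.*

*II.) For $d\ge1$, the models have $\mathrm{Pdim}(\mathcal G)\le d$, and $\mathrm{Err}\ge c\,(m\log m)^{-\frac12-\frac1{2d}}$.*

*Proof of I.* By Bertrand's postulate, choose a prime $q$ with $4m\le n:=q^d\le2^{d+2}m$. Let $Q$ be uniform on $\mathbb F_{q^d}$, and let $\Theta=\mathbb F_{q^d}\times\mathbb F_q^\times$. For $\theta=(a,b)$, the set $S_\theta=\{u:\mathrm N(u+a)=b\}$ has $s=(n-1)/(q-1)$ elements. Any $d$ of these sets have at most $d!$ common points. This follows from Theorem V.2, because different sets with the same $a$ are disjoint.

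The family consists of all $\{0,1\}$-valued models in which each $Z_\theta$ vanishes outside $S_\theta$. On $k$ parameters, at most $2k^d$ value patterns have fewer than $d$ ones. At most $\binom kdd!\le k^d$ seeds produce any other pattern. Hence every model has growth $(3,d)$.

Choose the model at random, with independent fair bits $Z_\theta(u)$ for $u\in S_\theta$. Fix $\omega$ and a tuple of seeds. Every point lies in equally many sets, so on average a set contains at most $s/4$ chosen seeds. At least half of the sets therefore contain $s_\theta\ge s/2$ unchosen points.

Condition on the table, which fixes the output of the rule. For the parameters of these sets, the variables $nF_\theta(1/2)$ are independent. Each is a constant minus a $\mathrm{Bin}(s_\theta,1/2)$ variable. By symmetry and the standard binomial tail lower bound, it differs from any given number by at least $t$ with probability at least $ce^{-Ct^2/s_\theta}$, for $0\le t\le s_\theta/8$.

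Take $t=c_0\sqrt{s\log q}$, with $c_0$ so small that this probability is at least $cq^{-1/2}$. There are $n^m\le e^{dn\log q}$ tuples of seeds. The probability that some tuple gives $\mathrm{Err}<t/n$ is therefore at most

$$\exp\left(dn\log q-cq^{-1/2}n(q-1)/2\right),$$

which is below $1/2$ for large $m$. Averaging over $\omega$ yields the required model. Finally, $t/n\ge cq^{-(d+1)/2}\sqrt{\log q}\ge c\,\varepsilon_d(m)$. □

*Proof of II.* Choose an even $g$ with $20m\log m\le n:=g^d\le40m\log m$. The grid $\{1/g,\dots,1\}^d$ has at least $2^n/(n+1)$ subsets of size $n/2$. A Hamming ball of radius $n/8$ contains at most $2^{0.55n}$ sets. Greedy selection gives at least $2^{n/3}$ subsets of size $n/2$ whose pairwise symmetric differences have size at least $n/8$.

For each selected set $S$, let $x_S(1),\dots,x_S(n/2)$ enumerate it. Take $u$ uniform on $\{1,\dots,n/2\}$ and put $Z_\theta(u)=\langle\theta,x_S(u)\rangle$ for unit vectors $\theta$. These functions of $\theta$ lie in a $d$-dimensional vector space, so $\mathrm{Pdim}(\mathcal G)\le d$.

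Let $\lambda$ be the difference of the uniform measures on two selected sets, and put $f_\theta(z)=\lambda\{x:\langle\theta,x\rangle<z\}$. This function vanishes for $|z|>\sqrt d$ and has Fourier transform $\hat\lambda(t\theta)/(it)$. Plancherel's identity and polar coordinates give

$$\int_{\mathbb R^d}|\hat\lambda(\zeta)|^2|\zeta|^{-d-1}\,d\zeta\le C\sup_{\theta,z}|f_\theta(z)|^2.\tag{V.1}$$

Fix a smooth function $\varphi_0$ supported in the open ball of radius $1/2$, with $\varphi_0(0)=1$. Summing over the grid, set

$$\varphi(x)=\sum_y\operatorname{sgn}(\lambda\{y\})\,\varphi_0(g(x-y)).$$

Then $\int\varphi\,d\lambda\ge1/4$. The summands have disjoint supports, so $\int|\hat\varphi|^2\le C$ and $\int|\hat\varphi|^2|\zeta|^{2d+2}\le Cg^{2d+2}$. By Cauchy–Schwarz, $\int|\hat\varphi|^2|\zeta|^{d+1}\le Cg^{d+1}$. Fourier inversion, Cauchy–Schwarz and (V.1) now yield

$$\sup_{\theta,z}|f_\theta(z)|\ge cg^{-(d+1)/2}=:2\varepsilon.$$

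Each $f_\theta$ is a left-continuous step function with values in a fixed finite set. The supremum is therefore attained at a point that is not an atom of either model. Consequently, one output function can have error below $\varepsilon$ for at most one model.

A table is determined by the pairs $(u_i,x_S(u_i))$. For fixed $\omega$ there are thus at most $n^{2m}\le2^{n/3}/2$ outputs. At least half of the models have error at least $\varepsilon$ for every choice of seeds. Averaging over $\omega$ completes the proof. □

## VI. Conclusion

Some questions remain open. Under $\mathrm{Pdim}(\mathcal G)\le d$ alone, our upper and lower bounds differ by a power of $\log m$. We have not optimized the dependence of the constants on $d$, and we give no efficient algorithm for the strata of Proposition II.4. The corrected rank averages over exponentially many allocations, although the shrunk rank avoids this for all $d\ge2$.

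We have strengthened the uniform convergence theorem of [1] to a bound over all parameters and all data at once, for a calibrated rank that remains exact for every black box. Its exponent is optimal under finite pseudo-dimension. Under growth $(K,d)$ with $K\ge3$ and $d\ge2$, its rate is optimal up to a constant, even among rules that give up exact coverage.

## References

[1] B. B. Novák, "Resampling based estimation of generative models," manuscript, supervised by B. Cs. Csáji.

[2] M. Dwass, "Modified randomization tests for nonparametric hypotheses," *Annals of Mathematical Statistics*, vol. 28, 1957.

[3] A. K. Glazer and P. B. Stark, "Fast conservative Monte Carlo confidence intervals," arXiv:2405.05238, 2024.

[4] P. Assouad, "Densité et dimension," *Annales de l'Institut Fourier*, vol. 33, 1983.

[5] M. Talagrand, "Sharper bounds for Gaussian and empirical processes," *Annals of Probability*, vol. 22, 1994.

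[6] J. Matoušek, E. Welzl, and L. Wernisch, "Discrepancy and approximations for bounded VC-dimension," *Combinatorica*, vol. 13, 1993.

[7] M. T. Harrison, "Conservative hypothesis tests and confidence intervals using importance sampling," *Biometrika*, vol. 99, 2012.

[8] A. Bhattacharyya and R. F. Barber, "Group-weighted conformal prediction," arXiv:2401.17452, 2024.

[9] R. F. Barber and A. Ramdas, "Monte Carlo testing: non-asymptotic guarantees without joint exchangeability," arXiv:2607.23010, 2026.

[10] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension," *Journal of Combinatorial Theory A*, vol. 69, 1995.

[11] J. Matoušek, *Geometric Discrepancy*. Springer, 1999.

[12] M. Csikós, A. Louvet, and N. Mustafa, "A greedy algorithm for low-crossing partitions for general set systems," arXiv:2501.07617, 2025.

[13] N. Alon, D. Haussler, and E. Welzl, "Partitioning and geometric embedding of range spaces of finite Vapnik–Chervonenkis dimension," in *Symposium on Computational Geometry*, 1987.

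[14] B. Chazelle and E. Welzl, "Quasi-optimal range searching in spaces of finite VC-dimension," *Discrete & Computational Geometry*, vol. 4, 1989.

[15] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[16] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, vol. 18, 1990.

[17] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Annals of Statistics*, vol. 11, 1983.

[18] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[19] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the AMS*, vol. 9, 1996.

[20] J. Kollár, L. Rónyai, and T. Szabó, "Norm-graphs and bipartite Turán numbers," *Combinatorica*, vol. 16, 1996.

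[21] J. Matoušek, "On discrepancy bounds via dual shatter function," *Mathematika*, vol. 44, 1997.

[22] N. Alon, L. Rónyai, and T. Szabó, "Norm-graphs: variations and applications," *Journal of Combinatorial Theory B*, vol. 76, 1999.

[23] R. Alexander, "Geometric methods in the study of irregularities of distribution," *Combinatorica*, vol. 10, 1990.

[24] Z. Wei and K. Yi, "The space complexity of 2-dimensional approximate range counting," in *Symposium on Discrete Algorithms*, 2013.
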